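# HOW MANY NONLINEAR PRINCIPAL COMPONENTS? A WEYL LAW THAT HOLDS UNIFORMLY OVER TAME STATISTICAL MODELS

Claude

*Autonomous unpublished manuscript*

We count the nonlinear principal components of a random vector in $\mathbf R^n$, $n\ge2$, whose density $f$ belongs to a tame model. This is a parametric family, definable up to normalization in the o-minimal structure $\mathbf R_{\mathrm{an},\exp}$, whose members are locally bounded above and below on their domains. Let $\sigma\le R/2$, and suppose that outside a ball of radius $R$ the density vanishes or satisfies a radial decay condition. The number of components with variance at least $\sigma^2$ is then an explicit integral of the score $\nabla\log f$, up to an error $C(R/\sigma)^{n-1}\log(R/\sigma)$. The error is optimal apart from the logarithm. The constant is not effective, but it is the same for the whole model, however the densities degenerate. In particular, for the Gibbs densities of an analytic potential on a closed cube, with arbitrary critical set, the number of eigenvalues of the Langevin generator below a fixed level is bounded independently of the temperature. The proof uses two further results. Integrals of nonnegative tame functions are tame up to a factor arbitrarily close to one, and on any cube a member of a tame model splits into boundedly many pieces that satisfy a uniform Poincaré inequality.

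*AMS subject classifications.* Primary 62H25, 35P20; secondary 03C64, 60J60.

*Key words and phrases.* Nonlinear principal components, Weyl law, Poincaré inequality, Gibbs measures, o-minimal structures.

**1. Introduction.** Let $\mathbf X$ be a random vector with density $f$ on a domain $\Omega\subset\mathbf R^n$. Following Salinelli (1998), its $j$th *nonlinear principal component* (NLPC) is $\varphi_j(\mathbf X)$, where $\varphi_j$ solves

$$
\begin{aligned}
&\text{maximize}&&\mathbf E\big(\psi(\mathbf X)^2\big)\\
&\text{subject to}&&\mathbf E\big(\|\nabla\psi(\mathbf X)\|^2\big)=1,\qquad \mathbf E(\psi(\mathbf X))=0,\\
&&&\mathbf E\big(\psi(\mathbf X)\varphi_s(\mathbf X)\big)=0,\qquad s<j.
\end{aligned}\tag{1}
$$

The variances $\lambda_1^*\ge\lambda_2^*\ge\cdots$ are the reciprocals of the nonzero Neumann eigenvalues of $\Lambda=-\Delta-\nabla\log f\cdot\nabla$.

There are infinitely many NLPCs, and Salinelli (1998, Section 3) left open how many should be retained. A natural rule is to keep those with variance at least $\sigma^2$. We denote their number by $\mathcal N(\sigma)$. Affine functions of these components approximate every $\psi(\mathbf X)$ that has $\mathbf E(\|\nabla\psi(\mathbf X)\|^2)=1$ with mean square error less than $\sigma^2$, and no smaller set of features does so [see Chen, Hansen and Scheinkman (2009)]. In statistics $f$ is known only to belong to a model. We therefore want a formula for $\mathcal N(\sigma)$ whose error is controlled over the whole model.

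For uniform distributions on rectangles and annuli, Salinelli (1998) noted that the small variances reveal the area and the perimeter. More general densities were studied by Salinelli (2009), Goia and Salinelli (2010) and Chen, Hansen and Scheinkman (2009); the last paper gives conditions for existence and decay rates for a fixed density. Netrusov and Safarov (2005) treat the Neumann Weyl law on rough domains. On a fixed bounded subanalytic domain, the Poincaré inequality is due to Valette and Valette (2020) and the compact imbedding to Valette (2021). Valette and Valette (2021) obtain uniformity over definable families of domains, for functions that vanish on the boundary.

The difficulty is already present for the Gibbs densities $f_\beta\propto e^{-\beta V}$, where comparison with the uniform density loses a factor exponential in $\beta$. The low eigenvalues are well understood when $V$ is a Morse function [Helffer and Sjöstrand (1985)] or has isolated critical points of certain normal forms [Delande (2024)]. For subanalytic $V$, Le Peutrec, Nier and Viterbo (2024) count the exponentially small eigenvalues and find their exponents. That scale does not distinguish an eigenvalue of order $1$ from one of order $\beta^{-1}$. To our knowledge, even the boundedness of $\mathcal N(\sigma)$ as $\beta\to+\infty$, with $\sigma$ fixed, has not been proved for a general analytic $V$.

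In this paper we treat every *tame model* (Definition 1), a class which contains most of the usual parametric families. Let $n\ge2$ and $R\ge2\sigma$. Suppose that outside the ball of radius $R$ the density vanishes or satisfies the decay condition (11) below. We prove that

$$
\left|\,\mathcal N(\sigma)-c_n\int_\Omega\left(\frac1{\sigma^2}-\frac14\|\nabla\log f\|^2\right)_+^{n/2}dx\,\right|\le C\left(\frac R\sigma\right)^{n-1}\log\frac R\sigma ,\tag{2}
$$

where $(2\pi)^nc_n$ is the volume of the unit ball and $C$ depends only on the model. The parameter space need not be compact. No uniform bounds on $f$, on its derivatives or on the regularity of $\partial\Omega$ are assumed.

Section 2 introduces tame models. In Section 3 we show that nonnegative tame functions can be integrated within the tame class, with arbitrarily small relative error. This permits the induction on the dimension in Section 4, which cuts a tame distribution into boundedly many pieces without bottlenecks. These are the two new ingredients. In Section 5 they are combined with a known local estimate for smooth Schrödinger operators to prove (2). Section 6 contains examples, and Section 7 some open problems.

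**2. Tame models.** Consider the smallest class of subsets of Euclidean spaces that is closed under Boolean operations, products and projections, and contains the semialgebraic sets, the graph of $\exp$, and the graph over a compact cube of every function analytic near that cube. This is the structure $\mathbf R_{\mathrm{an},\exp}$. We call its sets *tame*, and we call a function tame when its graph is. If $\exp$ is omitted, one obtains the *globally subanalytic* sets and functions.

DEFINITION 1. A *tame model* is given by a tame set $\Theta\subset\mathbf R^p$ and a tame function $w\colon\Theta\times\mathbf R^n\to[0,+\infty)$ with the following properties for each $\theta\in\Theta$: the function $w_\theta=w(\theta,\cdot)$ is integrable, $\Omega_\theta=\{w_\theta>0\}$ is a domain, and $w_\theta$ and $1/w_\theta$ are locally bounded on $\Omega_\theta$. The members of the model are the densities $f_\theta=w_\theta/\int w_\theta$.

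The normalizing constant need not be tame. Examples are the normal, Student and Dirichlet families, exponential families with polynomial statistics, and normal mixtures with a fixed number of components. So are the integrable densities $e^{-V}$ with $V$ a neural network of fixed architecture and logistic or rectified linear activations.

We use the following standard facts [van den Dries and Miller (1994), van den Dries (1998); for the last one, Yomdin and Comte (2004), Chapter 5].

(T1) Objects defined from tame ones by Boolean operations and real quantifiers are tame. This covers limits, derivatives, infima and interiors. A tame set is a finite union of cells, hence Borel, and it is Lebesgue null exactly when its interior is empty.

(T2) Given finitely many tame functions on $\Theta\times\mathbf R^n$, there is a tame set $Z$ with closed null fibres $Z_\theta$, off which the functions are $C^\infty$ in $x$ and have locally constant sign ($+$, $0$ or $-$). If $n=1$, the cardinality of $Z_\theta$ is bounded. Thus a tame function of one variable is smooth and monotone on each of boundedly many intervals.

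(T3) If every fibre of a tame set is nonempty, a point can be chosen in each fibre as a tame function of the parameter.

(T4) If a tame set $Z\subset\Theta\times\mathbf R^n$ has null fibres, then for $0<t\le R$ the set $Z_\theta\cap\overline B_R$ can be covered by $C(R/t)^{n-1}$ balls of radius $t$.

Here $B_R=\{\|x\|<R\}$. Throughout, $C$ and the words "boundedly many" refer to bounds that may depend on the tame data, but not on the value of the parameter.

Fix a member $f$ of a tame model, with domain $\Omega$. Let $\|\cdot\|_0$ and $\langle\cdot,\cdot\rangle_0$ be the norm and the inner product of $\mathscr L^2=L^2(f\,dx)$. Let $H^1$ be the Hilbert space of the $\psi\in\mathscr L^2$ whose distributional gradient on $\Omega$ is in $\mathscr L^2$, with squared norm $\|\psi\|_0^2+\|\nabla\psi\|_0^2$. For an open cube $Q$, always taken parallel to the axes, $\mathscr L^2(Q)$ and $H^1(Q)$ are the same spaces on $Q\cap\Omega$. Smooth functions are dense in these spaces by the Meyers–Serrin argument.

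The operator $\Lambda$ is the self-adjoint operator of the form $\|\nabla\psi\|_0^2$ on $H^1$. We define $\mathcal N(\sigma)$ as the dimension of its spectral subspace for $(0,\sigma^{-2}]$. When this is finite, the first $\mathcal N(\sigma)$ problems (1) are solvable and give exactly the NLPCs with variance at least $\sigma^2$.

**3. Integrals of tame functions.** Integrals of globally subanalytic functions depend tamely on parameters [Comte, Lion and Rolin (2000); see also Cluckers and Miller (2011)]. This fails once exponentials are allowed, since the primitive of $e^{x^2}$ is not tame [van den Dries, Macintyre and Marker (1997)]. We show that it becomes true for nonnegative integrands if a small relative error is accepted. The argument is a version with parameters of asymptotic integration in Hardy fields of finite rank, an idea of Rosenlicht (1983).

LEMMA 2. *Let $w\ge0$ be tame on $\Theta\times\mathbf R$ and let $\kappa>1$. There is a tame $F$ such that, for every $\theta$ and all but finitely many $x$, the derivative $\partial_xF$ exists and*

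$$\kappa^{-1}w\le\partial_xF\le\kappa w.\tag{3}$$

PROOF. Call a tame subset of $\Theta\times\mathbf R$ *good* if its fibres are finite, or if (3) holds on it for some tame $F$. It suffices to cover $\Theta\times\mathbf R$ by finitely many good sets. Indeed, we may then make them disjoint and patch the corresponding functions, which affects the derivative at only finitely many points of each fibre.

Suppose that there is no such cover. Then some ultrafilter $\mathcal U$ on $\Theta\times\mathbf R$ contains no good set. Identify two tame functions if they agree on a member of $\mathcal U$. The classes form an ordered field $L$, and the classes of functions of $\theta$ alone form a subfield $K$. Both are closed under tame functions and are elementary extensions of $\mathbf R_{\mathrm{an},\exp}$.

Since $\mathcal U$ contains no tame set with finite fibres, $\partial_x$ induces a derivation of $L$ that vanishes on $K$. The set $\{w=0\}$ is good, so $w\ne0$ in $L$. Put $D=w^{-1}\partial_x$.

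Write $a\preceq b$ if $|a|\le M|b|$ for some real $M$. Write $a\asymp b$ if $a\preceq b\preceq a$, and $a\prec b$ if $b\preceq a$ fails. Call $a\in L$ *new* if there is no $c\in K$ with $a\asymp c$; in particular, new elements are nonzero. We need three facts.

(A) *For every $u\in L$, the element $Du$ is zero or new.* Otherwise $Du\asymp c$ with $c\in K\setminus\{0\}$. For a suitable real $r\ne0$, the element $D(u/(rc))$ is then infinitely close to $1$. So $F=u/(rc)$ satisfies (3) on a member of $\mathcal U$, which is impossible.

(B) *If $a$ is new and $b\preceq1$, then $Db\prec Da/a$. In particular, $Da\ne0$.* Otherwise, for some real $M$, we have $|b|\le M$ and $|\partial_x\log|a||\le M|\partial_xb|$ on a member of $\mathcal U$. We may take this member to be a cell on whose fibres $a$ and $b$ are $C^1$, $a\neq0$ and $b$ is monotone. The fibres are intervals, and on each of them $\log|a|$ oscillates by at most $2M^2$. If $x_0(\theta)$ is a tame choice of a point in the fibre, then $a\asymp a(\theta,x_0(\theta))\in K$, a contradiction.

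(C) *There is a subfield $L_0\supset K$ of $L$, containing $w$ and closed under $\partial_x$, whose multiplicative group of $\asymp$-classes has finite rational rank modulo that of $K$.* For a finite tuple $y$ in $L$, let $K\langle y\rangle$ be the closure of $K$ and $y$ under globally subanalytic functions. Such a function agrees, on each of finitely many cells, with a $C^1$ globally subanalytic function defined near the cell. By the chain rule, $K\langle y\rangle$ is therefore closed under $\partial_x$ as soon as it contains every $\partial_xy_i$. This holds for $y=(x)$, and it is preserved when we append to $y$ the exponential or the logarithm of an element of $K\langle y\rangle$.

Every tame function is piecewise a composition of globally subanalytic functions, $\exp$ and $\log$ [van den Dries, Macintyre and Marker (1994), Section 4]. So finitely many steps give a field $L_0=K\langle y\rangle$ that contains $w$. The valuation inequality states that the $\asymp$-classes of $K\langle y\rangle$, modulo those of $K$, have rational rank at most the length of $y$ [van den Dries, Macintyre and Marker (1994), Section 3; van den Dries (1997), Section 5]. This proves (C).

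Now define elements of $L_0$ by

$$a_0=Dx=1/w,\qquad a_{k+1}=\frac{Da_k}{a_k}=D\log|a_k|.$$

By (A), (B) and induction, every $a_k$ is new. So is $D(1/a_k)=-a_{k+1}/a_k$, and hence $a_{k+1}\not\asymp a_k$.

We claim that no two terms are equivalent. Suppose that $a_i\asymp a_j$ with $i<j$. Applying (B) with $b=a_j/a_i$ and $a=a_i$ gives $a_{j+1}-a_{i+1}\prec a_{i+1}$, so $a_{i+1}\asymp a_{j+1}$. The sequence of classes is therefore periodic from the index $i$ on. Choose $l\ge i$ for which the class of $a_l$ is largest. Then $a_{l+1}\prec a_l$. If $k>l$ and $a_k\prec a_l$, then (B) with $b=a_k/a_l$ and $a=a_{k-1}$ gives

$$\frac{a_k}{a_l}\,(a_{k+1}-a_{l+1})\prec a_k,$$

and so $a_{k+1}\prec a_l$. Thus $a_k\prec a_l$ for all $k>l$, which contradicts periodicity. The claim follows.

By (C) there are integers $m_k$, finitely many and not all zero, and $c\in K$ such that $b=c\prod a_k^{m_k}\asymp1$. By the claim, one term dominates the sum $Db/b=\sum m_ka_{k+1}$. Hence $Db\asymp a_{k+1}=Da_k/a_k$ for some $k$. This contradicts (B). □

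THEOREM 3. *Let $w\ge0$ be tame on $\Theta\times\mathbf R^n$ and let $\kappa>1$. There is a tame $m\colon\Theta\to[0,+\infty]$ with*

$$\kappa^{-1}m(\theta)\le\int w_\theta\,dx\le\kappa\,m(\theta)\qquad\forall\theta\in\Theta .$$

*Moreover, there is a tame map $T\colon\Theta\times(0,1)^n\to\mathbf R^n$ such that, whenever $0<m(\theta)<+\infty$ and $g\ge0$ is a Borel function,*

$$\kappa^{-1}\int g\,w_\theta\,dx\le m(\theta)\int g(T(\theta,u))\,du\le\kappa\int g\,w_\theta\,dx .$$

PROOF. We follow the triangular construction of Rosenblatt (1952), by induction on $n$. The case $n=0$ is trivial.

Write $x=(x',t)$ and apply Lemma 2 in the variable $t$, with parameter $(\theta,x')$ and constant $\sqrt\kappa$. Let $\tilde w=\partial_tF$ where (3) holds, and $\tilde w=0$ elsewhere. By (T2), $\int_{-\infty}^t\tilde w$ is a sum of boundedly many differences of one-sided limits of $F$. It is therefore tame, and so is $W(\theta,x')=\int\tilde w\,dt\in[0,+\infty]$.

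If $\{x'\colon W(\theta,x')=+\infty\}$ has interior points, put $m(\theta)=+\infty$. Otherwise this set is null. We then replace $W$ by zero on it and apply the inductive hypothesis to $W$, with constant $\sqrt\kappa$, obtaining $m$ and $T'$. Let $q(\theta,x',\cdot)$ be the quantile function of the density $\tilde w/W$, with $q=0$ where this is undefined. It is tame by (T1). The map

$$T(\theta,u)=\big(T'(\theta,u'),\ q(\theta,T'(\theta,u'),u_n)\big)$$

has the required property by Fubini's theorem. □

In particular, the set of parameters for which $w_\theta$ is integrable is tame.

**4. Decomposition and existence of NLPCs.** A tame density may have arbitrarily narrow bottlenecks. We show that boundedly many cuts remove all of them. Deriving a Poincaré inequality from a pencil of curves is a standard device [see Semmes (1996)]. Here the curves come from Theorem 3, and the point is to make a fixed proportion of them obey a common speed limit.

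LEMMA 4. *Let $w\ge0$ be tame on $\Theta\times(0,1)^n$, with every $w_\theta$ integrable. There are finitely many disjoint tame subsets $A$ of $\{w>0\}$ whose fibres $A_\theta$ cover $\{w_\theta>0\}$ up to a null set and satisfy*

$$\inf_c\int_{A_\theta}|\psi-c|\,w_\theta\,dx\le C\int_{A_\theta}\|\nabla\psi\|\,w_\theta\,dx\tag{4}$$

*for all $\theta$ and all $\psi$ of class $C^1$ near $A_\theta$.*

PROOF. We use induction on $n$. For $n=0$ the cube is a point and there is nothing to prove. Write $x=(t,y)$ with $y\in(0,1)^{n-1}$. The pairs $(\theta,t)$ for which $w_\theta(t,\cdot)$ is integrable form a tame set. We discard the other slices, whose union is null, and apply the inductive hypothesis with parameter $(\theta,t)$.

It suffices to subdivide each of the resulting sets. Fix one of them, $A$, and drop $\theta$ from the notation. Let $A_t$ be its slices, and let $\mu_t$ be the measure $w(t,y)\,dy$ on $A_t$.

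*Step 1: the curves.* Theorem 3 gives tame functions $m(t)$ and $T(t,u)$, $u\in(0,1)^{n-1}$, such that on $J=\{t\colon m(t)>0\}$

$$\mu_t(A_t)\le2m(t),\qquad m(t)\int g(T(t,u))\,du\le2\int g\,d\mu_t\quad\forall g\ge0.\tag{5}$$

The slices with $t\notin J$ are null. Put $\gamma_u(t)=(t,T(t,u))$. Let $s(t,u)=\|\gamma_u'(t)\|$ if $\gamma_u$ is $C^1$ near $t$ and $\gamma_u(t)\in A$, and let $s(t,u)=+\infty$ otherwise. Then $s\ge1$, and $s$ is finite almost everywhere by (5) and (T2).

For each $u$, the set where $s(\cdot,u)$ is finite consists of boundedly many points and intervals, on which the coordinates of $\gamma_u$ are monotone with values in $(0,1)$. The total length of these arcs is bounded. Hence $\bar s(t)=\int s(t,u)\,du$ satisfies $\int_J\bar s\,dt\le C$.

*Step 2: the speed limit.* Write $|\cdot|$ for Lebesgue measure in $u$. By Theorem 3, some tame function $M(t,v)$ is within a factor $2$ of $|\{u\colon s(t,u)>v\}|$. Put

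$$\ell(t)=2\inf\{v>0\colon M(t,v)\le1/8\},\qquad U_t=\{u\colon s(t,u)\le\ell(t)\}.$$

Since $s\geq 1$, we have $\ell\ge2$. Markov's inequality gives $\ell\le32\bar s$, so

$$\int_J\ell\,dt\le C.\tag{6}$$

Remove from $J$ the finitely many points where $\ell=+\infty$. For the other $t$ there is a $v\le\ell(t)$ with $M(t,v)\le1/8$, and therefore $|U_t|\ge3/4$.

*Step 3: the cuts.* For an interval $I\subset J$, put $U_I=\bigcap_{t\in I}U_t$. For each $u$, the set $\{t\colon u\in U_t\}$ has at most $k$ boundary points, with $k$ independent of $u$ and $\theta$. Averaging their counting measures over $u$ gives a measure on the line of mass at most $k$. At most $4k$ points cut the line into open intervals of mass at most $1/4$.

If $I\subset J$ is an interval contained in one of these, the $u$ that have a boundary point in $I$ form a set of measure at most $1/4$. Hence $|U_I|\ge1/2$. Let $M'(I)$ be a tame function of $\theta$ and the endpoints of $I$ that is within a factor $2$ of $|U_I|$. Using also (T2), we see that $J$ is, up to a finite set, a disjoint union of boundedly many open intervals $I$ such that $M'(I)\ge1/4$ and $m/\ell$ is monotone on $I$.

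These are tame conditions on $\theta$ and the endpoints. By (T3) we may choose the endpoints tamely, allowing some intervals to be empty. The nonempty intervals satisfy $|U_I|\ge1/8$. Our pieces are the sets $A\cap\{t\in I\}$.

*Step 4: the inequality.* Let $\psi$ be $C^1$ near such a piece, and put $E(t)=\int\|\nabla\psi(t,y)\|\,d\mu_t(y)$. We may assume that $\int_IE\,dt<+\infty$, and we consider only those $t$ with $E(t)<+\infty$. By the inductive hypothesis there is a $c_t$ with $\int|\psi-c_t|\,d\mu_t\le CE(t)$. By (5), the average

$$\bar\psi(t)=\frac1{|U_I|}\int_{U_I}\psi(\gamma_u(t))\,du$$

is well defined and satisfies $m(t)|\bar\psi(t)-c_t|\le CE(t)$. Consequently,

$$\int|\psi-\bar\psi(t)|\,d\mu_t\le CE(t).\tag{7}$$

For $u\in U_I$, the curve $\gamma_u$ is $C^1$ on $I$, stays in the piece and has speed at most $\ell$. Suppose that $m/\ell$ is nonincreasing on $I$; the other case is symmetric. For $t<t'$, integration along the curves and (5) give

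$$|\bar\psi(t)-\bar\psi(t')|\le16\int_t^{t'}\frac{\ell E}{m}\,d\tau\le16\,\frac{\ell(t')}{m(t')}\int_t^{t'}E\,d\tau .$$

So $\bar\psi$ has a limit $c$ at the left endpoint of $I$, and $m|\bar\psi-c|\le16\,\ell\int_IE\,d\tau$. By (6), $\int_Im|\bar\psi-c|\,dt\le C\int_IE\,dt$. Together with (5) and (7), this proves (4). □

THEOREM 5. *For every tame model there is an integer $N$ such that the following hold for all $\theta$.*

(i) *If $Q$ is an open cube of side $a$, then $Q\cap\Omega_\theta$ is, up to a null set, a disjoint union of at most $N$ tame sets $A$ of positive probability such that*

$$\operatorname{Var}\big(\psi(\mathbf X)\mid\mathbf X\in A\big)\le a^2\,\mathbf E\big(\|\nabla\psi(\mathbf X)\|^2\mid\mathbf X\in A\big)\qquad\forall\psi\in H^1(Q).$$

(ii) *If $\Omega_\theta$ has finite diameter $a$, then $H^1$ is compactly imbedded in $\mathscr L^2$ and all the NLPCs exist. Moreover, $\lambda_N^*\le a^2$, and $\lambda_j^*\le4a^2(N/j)^{2/n}$ for all $j\ge N$.*

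PROOF. Treat the centre and the side of the cube as additional parameters. Lemma 4 then gives boundedly many pieces that satisfy (4) with constant $Ca$.

Let $\psi\in H^1(Q)$ be smooth, and let $c$ be a median of $\psi$ on a piece $A$. The $C^1$ function $(\psi-c)|\psi-c|$ has median zero, so

$$\int_A(\psi-c)^2f\,dx\le2Ca\int_A|\psi-c|\,\|\nabla\psi\|f\,dx .$$

The Cauchy–Schwarz inequality gives (i) with constant $(2Ca)^2$, and the inequality extends to $H^1(Q)$ by density. Dividing $Q$ beforehand into a fixed number of equal cubes reduces the constant to $a^2$.

Next divide $Q$ into $k^n$ equal cubes and apply (i) to each. On the functions that have mean zero on every piece we obtain

$$\|\psi\|_{\mathscr L^2(Q)}\le\frac ak\,\|\nabla\psi\|_{\mathscr L^2(Q)}.\tag{8}$$

These functions form a closed subspace of $H^1(Q)$ of codimension at most $Nk^n$. If $Q\supset\Omega_\theta$, compactness follows, and the minimax principle gives $\lambda^*_{Nk^n}\le a^2/k^2$ for every $k\ge1$. This proves (ii). □

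**5. The number of NLPCs.** Where the density is smooth and its score is moderate, we use the following known result.

THEOREM 6 [Ivrii (1998), Chapter 4; see also Sobolev (1995)]. *Let $n\ge2$. There is an integer $k=k(n)$ with the following property. Let $0<h\le1$, and let $H\ge-1$ be a self-adjoint operator on $L^2(\mathbf R^n)$ whose domain contains $C_c^\infty(B_2)$, where it acts as $-h^2\Delta+W$. Suppose that $W\in C^\infty(B_2)$ and $\chi\in C_c^\infty(B_1)$ are real, with $C^k$ norms at most $M$. Then*

$$\left|\operatorname{tr}\big(\chi\,\mathbf 1_{(-\infty,0]}(H)\big)-c_nh^{-n}\int\chi\,(-W)_+^{n/2}dx\right|\le C(n,M)\,h^{1-n}.$$

The constant does not depend on how $H$ acts outside $B_2$. For $n\ge2$ no condition on the critical points of $W$ is needed, because it is removed by rescaling to balls of radius comparable to $(|W|+\|\nabla W\|^2+h)^{1/2}$.

Theorem 6 gives no information near the places where $f$ degenerates. There we use the next lemma, which holds at every point of $\mathbf R^n$. For $\psi\in H^1$ and $\chi$ bounded and Lipschitz, we shall need the identity

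$$\|\nabla(\chi\psi)\|_0^2=\langle\nabla\psi,\nabla(\chi^2\psi)\rangle_0+\|\psi\nabla\chi\|_0^2.\tag{9}$$

LEMMA 7. *For a member of a tame model, let $\Pi$ be the spectral projection of $\Lambda$ on $[0,1]$. For every unit cube $Q_0$, the Hilbert–Schmidt norm of $\mathbf 1_{Q_0}\Pi$ is at most a constant that depends only on the model.*

PROOF. Let $x_0$ be the centre of $Q_0$, and put $\eta(x)=\exp(-\|x-x_0\|/(2n))$. By (8), for every unit cube $Q$ the $j$th singular value of the imbedding $H^1(Q)\to\mathscr L^2(Q)$ is at most $Cj^{-1/n}$. The space $H^1$ is isometrically contained in the direct sum of the $H^1(Q)$ over a unit grid. Hence multiplication by $\eta$, as a map $H^1\to\mathscr L^2$, belongs to the Schatten class of order $2n$, and the $2n$th power of its norm is at most $C\sum_Q\sup_Q\eta^{2n}\le C$.

We now conjugate $G=(\Lambda+1)^{-1}$ by powers of $\eta$, as in Combes and Thomas (1973). Let $0\le j<n$, $g\in\mathscr L^2$ and $v=\eta^jGg$. Since $\|\nabla\eta^j\|\le\eta^j/2$, identity (9) gives

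$$\|\nabla v\|_0^2+\|v\|_0^2\le\langle\eta^jg,v\rangle_0+\tfrac14\|v\|_0^2 .$$

Therefore $\eta^jG=G_j\eta^j$, where $G_j\colon\mathscr L^2\to H^1$ has norm at most $4/3$. It follows that

$$\eta^nG^n=(\eta G_{n-1})(\eta G_{n-2})\cdots(\eta G_0).$$

By Hölder's inequality for Schatten norms, this product has Hilbert–Schmidt norm at most $C$. Finally, $\mathbf 1_{Q_0}\Pi=(\mathbf 1_{Q_0}\eta^{-n})(\eta^nG^n)((\Lambda+1)^n\Pi)$, and the two outer factors have bounded norms. □

THEOREM 8. *Let $n\ge2$. For every tame model there is a constant $C$ with the following property. Let $f$ be a member with domain $\Omega$, let $\sigma>0$ and let $R\ge2\sigma$. Suppose that either*

$$\Omega\subset B_R,\tag{10}$$

*or $f$ is positive and $C^1$ for $r=\|x\|>R$ and satisfies there*

$$\frac{\partial}{\partial r}\log\big(r^{n-1}f\big)\le-\frac4\sigma.\tag{11}$$

*Then $\mathcal N(\sigma)$ is finite and (2) holds.*

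PROOF. The functions $w(\theta,\sigma x)$ form a tame model with parameter $(\theta,\sigma)$, and both sides of (2) are invariant under this change of scale. So we may assume that $\sigma=1$ and $R\ge2$.

*Step 1: reduction to $B_R$.* Under (10), the projection $\Pi$ has finite rank by Theorem 5. Under (11), integration by parts along rays gives $4\|\psi\|_0^2\le2\|\psi\|_0\|\nabla\psi\|_0$ for every $\psi\in H^1$ that vanishes on $B_{R+1}$. (One first takes $\psi$ of bounded support and then approximates.) Thus the cutoff $\chi=\min\{1,(\|x\|-R-1)_+\}$ satisfies

$$\|\nabla(\chi\psi)\|_0\ge2\|\chi\psi\|_0\qquad\forall\psi\in H^1.\tag{12}$$

Suppose that the range of $\Pi$ contained an infinite orthonormal sequence $\psi_j$. By Lemma 7, it would tend to zero in $\mathscr L^2$ on every ball. We would have $\|\chi\psi_j\|_0\to1$ and $\|\nabla(\chi\psi_j)\|_0\le1+o(1)$, contrary to (12). So $\Pi$ has finite rank in this case too.

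Let $\phi_j$ be orthonormal eigenfunctions that span the range of $\Pi$. Put

$$S=\tfrac12\nabla\log f,\qquad e=f\sum_j\phi_j^2,\qquad e_0=c_n\big(1-\|S\|^2\big)_+^{n/2},$$

with $e=e_0=0$ outside $\Omega$. Since $\int e\,dx=\mathcal N(1)+1$, we must show that $|\int(e-e_0)\,dx|\le CR^{n-1}\log R$. Lemma 7 gives

$$\int_Q(e+e_0)\,dx\le C\qquad\text{for every unit cube }Q.\tag{13}$$

By (9), $\|\nabla(\chi\phi_j)\|_0^2\le\|\chi\phi_j\|_0^2+\|\phi_j\nabla\chi\|_0^2$. So any cutoff with property (12) satisfies

$$3\int\chi^2e\,dx\le\int\|\nabla\chi\|^2e\,dx.\tag{14}$$

Under (11), we have $e_0=0$ outside $B_R$, and (13) and (14) give

$$\int_{\|x\|>R}e\,dx\le\frac43\int_{R<\|x\|<R+2}e\,dx\le CR^{n-1}.$$

In both cases it remains to estimate the integral of $e-e_0$ over $B_R$.

*Step 2: a partition of unity.* Let $k$ be as in Theorem 6. Apply (T2) to $w$, to the functions $S_l\pm2$, and to the derivatives of the components $S_l$ of order at most $k+2$. These functions are set equal to zero where they are undefined. Let $Z$ be the union of the resulting fibre with $\partial B_R$, and let $d(x)$ be the distance from $x$ to $Z$. By (T4), for $t>0$ the set $\{x\in B_R\colon d(x)\le t\}$ has volume at most $CR^{n-1}t$.

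Take a Whitney covering of $B_R\setminus Z$ by balls $B^i$ of bounded overlap, with centres $x_i$ and radii $\rho_i=d(x_i)/4$. Let $\chi_i\ge0$ be a subordinate partition of unity with $|\partial^\alpha\chi_i|\le C_\alpha\rho_i^{-|\alpha|}$.

The balls with $\rho_i<1$ lie in $B_R\cap\{d<5\}$, which is covered by $CR^{n-1}$ unit cubes. By (13), they contribute at most $CR^{n-1}$. The balls with $t\le\rho_i<2t$ lie in $\{d<10t\}$, so there are at most $C(R/t)^{n-1}$ of them. There are at most $C\log R$ dyadic values of $t$ in $[1,R]$. The theorem will therefore follow from

$$\left|\int\chi_i(e-e_0)\,dx\right|\le C\rho_i^{\,n-1}\qquad\text{when }\rho_i\ge1.\tag{15}$$

*Step 3: proof of (15).* Write $B=B^i$ and $\rho=\rho_i$. The concentric open ball $4B$ does not meet $Z$. If $f=0$ on it, there is nothing to prove. Otherwise $f$ is smooth and positive on $4B$, and there are two cases.

Suppose first that $|S_l|>2$ throughout $4B$ for some $l$. Then $e_0=0$ on $B$. Also $\partial_lf=2S_lf$ has constant sign, so every $\psi\in H^1$ with compact support in $4B$ satisfies

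$$4\|\psi\|_0^2\le\left|\int\psi^2\,\partial_lf\,dx\right|\le2\|\psi\|_0\|\nabla\psi\|_0 .$$

Hence (12) holds for a cutoff that equals $1$ on $B$, vanishes outside $2B$ and has gradient at most $1/\rho$. By (14) and (13), $\int_Be\,dx\le C\rho^{n-2}$, which gives (15).

In the remaining case, $|S_l|\le2$ on $4B$ for every $l$. We bound the derivatives of $S$ by an argument of Gromov [see Kurdyka and Pawłucki (1997)]. Let $g$ be a derivative of order at most $k$ of a component of $S$. It is convex or concave along each coordinate line in $4B$. So

$$|\partial_jg(x)|\le\frac2\delta\sup_{\|y-x\|\le\delta}|g(y)|$$

whenever the ball on the right lies in $4B$. Iterating with $\delta=\rho/(k+1)$ gives $\|\partial^\alpha S\|\le C\rho^{-|\alpha|}$ on $2B$ for $|\alpha|\le k+1$.

Multiplication by $\sqrt f$ carries $\Lambda-1$ to a self-adjoint operator on $L^2(\Omega,dx)$. We extend it by the identity on $L^2(\mathbf R^n\setminus\Omega)$. On $C_c^\infty(2B)$ it acts as

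$$-\Delta+\|S\|^2+\operatorname{div}S-1.$$

After the substitution $x=x_i+\rho y$, Theorem 6 applies with $h=1/\rho$ and with $M$ depending only on $n$. It gives

$$\int\chi_ie\,dx=c_n\int\chi_i\big(1-\|S\|^2-\operatorname{div}S\big)_+^{n/2}dx+O(\rho^{n-1}).$$

Since $|\operatorname{div}S|\le C/\rho$ and $t\mapsto t_+^{n/2}$ is locally Lipschitz, deleting $\operatorname{div}S$ changes the integral by $O(\rho^{n-1})$. This proves (15). □

Thus, up to the error term, only the region where $\|\nabla\log f\|<2/\sigma$ contributes NLPCs of variance at least $\sigma^2$. It contributes according to its volume, however small its probability may be. Among densities on a given bounded domain, the main term is largest for the uniform one.

**6. Two examples: normal and Gibbs distributions.**

6.1. *The normal distribution.* If $\mathbf X$ is standard normal, the eigenfunctions of $\Lambda$ are the Hermite polynomials, and the eigenvalue is the degree. With $\nu=\sigma^{-2}$, we have

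$$\mathcal N(\sigma)=\binom{\lfloor\nu\rfloor+n}{n}-1,\qquad c_n\int\Big(\nu-\tfrac14\|x\|^2\Big)_+^{n/2}dx=\frac{\nu^n}{n!}.$$

For small $\sigma$, condition (11) holds with $R=5/\sigma$, so the bound in (2) is of order $\nu^{n-1}\log\nu$. The jumps of $\mathcal N$ are of order $\nu^{n-1}$. Hence the exponent $n-1$ in (2) cannot be lowered.

6.2. *Gibbs distributions.* Here $-\Lambda=\Delta-\beta\nabla V\cdot\nabla$ is the generator of the Langevin diffusion at inverse temperature $\beta$.

COROLLARY 9. *Let $\Omega\subset\mathbf R^n$, $n\ge2$, be a bounded tame domain. Let $V$ be tame and continuous on $\Omega$, for instance analytic near $\overline\Omega$, and let $f_\beta\propto e^{-\beta V}$ on $\Omega$ be integrable for every $\beta\geq0$. There is a constant $C$ such that, for all $\beta\ge0$ and $0<\sigma\le1/2$,*

$$\left|\mathcal N_\beta(\sigma)-c_n\int_\Omega\Big(\frac1{\sigma^2}-\frac{\beta^2}4\|\nabla V\|^2\Big)_+^{n/2}dx\right|\le C\sigma^{1-n}\log\frac1\sigma .$$

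*In particular, $\sup_\beta\mathcal N_\beta(\sigma)<+\infty$ for every $\sigma>0$. If $V$ is a polynomial, $C$ depends only on $\Omega$ and on the degree.*

PROOF. Apply Theorem 8 with parameter $\beta$. In the polynomial case, take the coefficients of $\beta V$ as the parameter. □

One formula therefore covers the classical regime ($\beta$ fixed), the semiclassical regime ($\sigma$ of order $1/\beta$) and the metastable regime ($\sigma$ fixed). In the last regime it says that all but boundedly many modes of the diffusion relax in a time that does not depend on the temperature. A spectral gap of this higher-order kind is the hypothesis under which Koehler, Lee and Vuong (2024) analyse the sampling of multimodal distributions.

Tameness cannot be replaced by smoothness. On $(-1,1)^n$ let $V(x)=v(x_1)$, where $v(t)=e^{-1/t^2}\sin(1/t)$. Choose any finite number of strict local minima of $v$, and cutoffs in $x_1$ with small disjoint supports, each equal to $1$ near one of the minima. Their Rayleigh quotients tend to zero as $\beta\to+\infty$. So $\mathcal N_\beta(\sigma)\to+\infty$ for fixed $\sigma$, while the main term stays bounded.

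It is also essential that (2) omits the term $\operatorname{div}S$ of the Schrödinger potential. For $V=x_1^2/2$ on $(-1,1)^n$, the full potential is $\beta^2x_1^2/4-\beta/2$. At a fixed energy its phase-space volume grows like $\beta^{(n-1)/2}$, although $\mathcal N_\beta(\sigma)$ is bounded. Bounds in terms of that volume cannot give Corollary 9.

**7. Discussion: extensions and open problems.** Theorem 8 reduces the count of the NLPCs above a variance threshold to one integral of the score, with an error that is uniform over the model. It does not describe the largest variances. For the first $N-1$ of them no uniform bound is possible in general, as a double well shows. It would be interesting to know whether each $\lambda_j^*$ is comparable to a tame function of the parameter. For Gibbs densities this would give an Eyring–Kramers law, up to constants, for every analytic potential.

Our constants are not effective, because Lemma 2 is proved by a compactness argument. For polynomial potentials of degree $d$ on a cube, one may ask whether $N$ can be taken of order $d^n$, as Bézout's theorem suggests. We also do not know whether the logarithm in (2) can be removed.

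Finally, the essential use of the particular structure $\mathbf R_{\mathrm{an},\exp}$ is fact (C) in Lemma 2. We leave open whether Theorems 5 and 8 hold in every o-minimal structure.
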